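# The Statistical Limit of Certified Removal in Online-Forgetting Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The online-forgetting debiased lasso keeps nothing about expired batches, so its variance is that of the $N$ observations in the current window. We ask how far this variance can fall if the memory need only be $(\varepsilon,\delta)$-indistinguishable from one that never saw the expired batches. We consider well-conditioned linear models in dimension $p$ with $s=o(\min\{p,N\})$ nonzero coefficients. Inference must be valid for each coordinate, uniformly over a class containing the standard Gaussian design. If $\varepsilon=O(s)$ and $\delta\le1/2$, the variance cannot be lowered by any fixed factor, however long the stream. If $\varepsilon/s\to\infty$ and a root-$N$ pilot estimator is available, it can be multiplied by $\exp\{-(2+o(1))\varepsilon/s\}$, and the constant 2 is optimal. Neither the threshold nor the exponent involves $p$. The attaining algorithm has its whole memory certified at every time, and it has a polynomial-time version when the covariance is known. It uses a polynomially long stream. For $\delta=0$, we show that no algorithm gains a fixed factor until the stream is of order $\sqrt{p/\varepsilon}$ windows long.

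*Key words and phrases:* Catalytic computation, Certified removal, Confidence interval, Debiased lasso, Lower bound

## 1. Introduction

A retention limit obliges a platform to forget each batch of data a fixed time after it arrives. Li et al. (2021) studied linear regression under this rule. Guo, Zhang and Zhang, hereafter GZZ, extended the study to high-dimensional inference. Their algorithm, dOnFL, stores summary statistics of the last $T$ batches and yields an asymptotically normal estimator of each coefficient. Its memory is a function of the current window, so its intervals do not shrink as the stream grows.

GZZ close by proposing to study certified removal (C. Guo et al., 2020) in high-dimensional regression. Under this weaker requirement, deleted data may change the distribution of the memory by a factor $e^\varepsilon$. A long stream contains arbitrarily many deleted observations, so the relaxation could matter a great deal.

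The closest result is due to Regehr, Kamath and Lowy (2026). For mean estimation in the $d$-dimensional unit ball, they show that certified removal multiplies the minimax cost of deletion by $e^{-2\varepsilon/(d+2)}$, up to constants. Their unlearner handles one request and has the entire dataset in hand, including the deleted part. They leave storage constraints open. In an online-forgetting process, expired batches cannot be reread, and every intermediate computation on them must itself be certified. Hu et al. (2026) consider certificates for the internal state in continual learning. Immorlica et al. (2024) obtain gains from expired data under a different rule, which restricts the records stored but not the information they carry.

We make three contributions. First, given a root-$N$ pilot, we find a necessary and sufficient condition for lowering the debiased-lasso variance by a prescribed factor (Theorem 1). Nothing is gained while $\varepsilon=O(s)$, not even in the constant. Every fixed factor is attainable once $\varepsilon/s\to\infty$, although naming the support would cost $s\log(p/s)$ nats. For growing $s$, we also find the optimal exponent for intervals at a single confidence level (Theorem 2).

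Second, we show that the limit can be attained online. Algorithm 1 writes an arbitrary function of accurately estimated population moments into a register. All its updates preserve the uniform distribution, so the computation consumes none of the budget $\varepsilon$.

Third, we show that being online does cost time. For $\delta=0$, a fixed improvement requires $\Omega(\sqrt{p/\varepsilon})$ windows, even when $s=1$ (Theorem 3).

Several ingredients are borrowed.

- Mixing a concentrated law with a uniform one, and proving lower bounds against a common reference law, are both used by Regehr et al. (2026).
- Masking the memory at the outset comes from pan-privacy (Dwork et al., 2010). Theorem 3 adapts the hybrid argument of Cheu and Ullman (2021).
- Computing by cancellation in registers of unknown content comes from Ben-Or and Cleve (1992) and Buhrman et al. (2014). Kaplan et al. (2026) and Becker et al. (2026) apply it to streams using several passes. We have one pass, and use independent stretches of the stream instead. They are made to agree by random rounding, as in Impagliazzo et al. (2022).
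- Our code combines side-information decoding (Wyner and Ziv, 1976) with the tolerance for false positives of a Bloomier filter (Chazelle et al., 2004).

Section 2 presents the framework and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials, which follow the references.

### 1.1 Notations

For vectors, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\|\cdot\|_0$ counts nonzero entries. We write $\Phi$ for the standard normal distribution function, $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural. Limits are taken as $N\to\infty$, and any quantity not declared fixed may depend on $N$.

## 2. Certified Online-Forgetting Process

### 2.1 Certified Removal

The batches $D_j=\{y^{(j)},X^{(j)}\}$, $j\ge1$, are independent. Each contains $n$ independent observations from
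$$y=x^\top\beta+e,$$
where $e$ is independent of $x$, with mean zero and variance $\sigma^2$. Put $\Sigma=\mathbb E xx^\top$ and $\Theta=\Sigma^{-1}$. For a fixed $M\ge12$, we suppose that
$$
\begin{gathered}
\|\beta\|_0\le s,\qquad \|\beta\|_2\le1,\qquad \sigma^2\text{ and the eigenvalues of }\Sigma\text{ lie in }[1/M,M],\\
\mathbb Ey^4\le M,\qquad \mathbb E(u^\top x)^4\le M\text{ for every unit vector }u.
\end{gathered}\tag{2.1}
$$
The window at time $b\ge T$ is $W_b=(D_{b-T+1},\dots,D_b)$, and it contains $N=nT$ observations.

An *online algorithm* starts from a possibly random state $Z_0$. It computes $Z_b$ from $b$, $Z_{b-1}$, $D_b$ and fresh randomness. The state comprises everything retained, and the estimator $\hat\beta$ at time $b$ is a function of $(b,Z_b)$.

**Definition 1.** The algorithm is *$(\varepsilon,\delta)$-certified* if, for each $b\ge T$, there is a Markov kernel $Q_b$ from windows to states such that, for every stream and every event $E$,
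$$P(Z_b\in E\mid D_1,\dots,D_b)\le e^\varepsilon Q_b(E\mid W_b)+\delta,\tag{2.2}$$
and the same holds with the two probabilities exchanged.

**Remark 1.** The kernel $Q_b$ is a learner that never saw the expired data. With deterministic tuning parameters, dOnFL is $(0,0)$-certified. The certificate covers all expired batches together. Protecting each batch separately is a weaker requirement, to which our lower bounds do not apply. The certificate does not cover an observer who also saw an earlier state.

### 2.2 Masked Updating

We would like to learn $\beta$ from the long stream and keep a short description of it. Storing running averages on the way would violate (2.2). The following routine avoids doing so.

Let $\Omega$ be a finite set, $\mathcal G$ a group of permutations of $\Omega$, and $\pi:\mathbb R^d\to\mathcal G$ a measurable map. Given $B,\rho>0$, let $w$ be the smallest multiple of $\rho$ exceeding $2B+4\rho$. Define the torus $\mathbb T=(\mathbb R/w\mathbb Z)^d$ and its grid $\Gamma=(\rho\mathbb Z/w\mathbb Z)^d$. We identify $\mathbb T$ with $[-w/2,w/2)^d$. For $A\in\mathbb T$, the point $\lfloor A\rfloor\in\Gamma$ is obtained by rounding each coordinate down.

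**Algorithm 1** (Masked updating)

*Input:* a register $R\in\Omega$ and a stream $Y_1,\dots,Y_{2m}\in\mathbb R^d$.

1. Independently draw $A$ uniformly from $\mathbb T$, and $G_x$ uniformly from $\mathcal G$ for each $x\in\Gamma$.
2. Set $R\leftarrow G_{\lfloor A\rfloor}^{-1}(R)$.
3. For $j=1,\dots,m$, set $A\leftarrow A+Y_j/m$.
4. For each $x\in\Gamma$, set $G_x\leftarrow\pi(A-x)\circ G_x$.
5. For $j=m+1,\dots,2m$, set $A\leftarrow A-Y_j/m$.
6. Set $R\leftarrow G_{\lfloor A\rfloor}(R)$.

At line 4 the algorithm no longer knows where $A$ started, so it prepares an answer for every possible starting cell. With high probability, line 5 returns $A$ to its starting cell. Line 6 then selects the right answer.

### 2.3 Parameter Estimation

Let $\tilde\beta$ be a pilot estimator maintained from statistics of the current window alone, such as dOnFL. Choose integers $1\le k\le s$, $J\ge2$ and $K\ge8$, and a precision $\eta\in(0,1]$. The register takes values $z=(z_0,z_1,\dots,z_p)$ in
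$$\Omega=\{0,\dots,J-1\}\times\{0,\dots,JK-1\}^p.$$
For $t\in\mathbb R$, let $\operatorname{code}(t)\in\{0,\dots,K-1\}$ be the residue modulo $K$ of an integer nearest to $t/\eta$. Draw a uniform $k$-subset $\mathcal K$ of $\{1,\dots,s\}$ and keep it in the state.

Read a vector $u\in\mathbb R^{p^2+p}$ as a pair $(\check\Sigma,\check U)$. Put $\check\beta(u)=\check\Sigma^{-1}\check U$, or $0$ if $\check\Sigma$ is singular. Rank the coordinates by decreasing $|\check\beta_r(u)|$, breaking ties by index, and define
$$
\begin{aligned}
C_0&=\{z:z_0=z_1=\dots=z_k=0\},\\
C(u)&=\{z:z_0=0,\ z_r=\operatorname{code}(\check\beta_r(u))\text{ whenever the rank of }r\text{ is in }\mathcal K\}.
\end{aligned}
$$
These sets have equal size. Let $\pi(u)$ be a permutation of $\Omega$, depending only on $C(u)$, that maps $C_0$ onto $C(u)$.

**Algorithm 2** (Certified refinement of the pilot)

1. With probability $1-1/J$, draw $R$ uniformly from $C_0$. Otherwise draw it uniformly from $\Omega$. Do not record which case occurred.
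2. Run Algorithm 1 with the full symmetric group, $B=M$, $\rho=\eta/(8Mp)$, $d=p^2+p$ and $m=\lceil9MJ^2d^2/\rho^2\rceil$, on the summary statistics
$$Y_j=n^{-1}\big((X^{(j)})^\top X^{(j)},\ (X^{(j)})^\top y^{(j)}\big).$$
Maintain the pilot throughout, and leave $(A,G,R)$ unchanged after time $2m$.
3. If $b<2m$ or $R_0\ne0$, output $\tilde\beta$. Otherwise output
$$\hat\beta_r=\begin{cases}0,&R_r\ge K,\\ \text{a point of }\eta(R_r+K\mathbb Z)\text{ nearest to }\tilde\beta_r,&R_r<K.\end{cases}$$

For each recorded coefficient, the pilot supplies the leading digits and the register supplies the next ones. The other cells are left uniform. They cost nothing, and they usually decode to zero.

## 3. Asymptotic Limits

We first record the finite-sample properties of the two algorithms.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) Suppose the initial $R$ has density in $[c_1,c_2]$ with respect to the uniform law. Then, for every fixed input and after every update, $(A,G,R)$ has density in $[c_1,c_2]$ with respect to the uniform law on $\mathbb T\times\mathcal G^\Gamma\times\Omega$.*

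*(b) Suppose the $Y_j$ are i.i.d., with mean $\mu\in[-B,B]^d$ and coordinate variances at most $V$. There are a vector $\hat\mu$ and an event of probability at least $1-3d\sqrt{V/m}/\rho$, both determined by the inputs and the initial $A$, on which*
$$\|\hat\mu-\mu\|_\infty\le2\rho\qquad\text{and}\qquad R_{\rm final}=\pi(\hat\mu)(R_{\rm initial}).$$

**Proposition 1.** *Algorithm 2 is $(\varepsilon,0)$-certified with $\varepsilon=k\log(JK)+\log J$. The reference learner $Q_b$ outputs the pilot with probability at least $1-1/J$. Under (2.1), for all $r$ and all $b\ge\max\{T,2m\}$,*
$$P(|\hat\beta_r-\beta_r|>2\eta)\le1-\frac ks+\frac3J+P\Big(|\tilde\beta_r-\beta_r|>\frac{K\eta}4\Big).\tag{3.1}$$

Now let $\mathcal P$ be a class of distributions satisfying (2.1).

**Assumption 1.** *We have $1\le s=o(\min\{p,N\})$. The class $\mathcal P$ contains every model with $x\sim\mathcal N(0,I_p)$, $e\sim\mathcal N(0,1)$, $\|\beta\|_0\le s$ and $\|\beta\|_2\le1$.*

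**Assumption 2.** *There is a pilot for which $\sqrt N(\tilde\beta_r-\beta_r)=O_p(1)$, uniformly over $\mathcal P$ and $r$.*

Assumption 2 is used only for upper bounds. It holds for dOnFL on any class over which Theorem 1 of GZZ holds uniformly. If $\Sigma$ is known, it holds for the window average of $\Theta xy$, by Chebyshev's inequality.

Put $\omega_r=\sigma\sqrt{\Theta_{rr}}$. Then $\omega_r/\sqrt N$ is the usual standard error of the debiased lasso (van de Geer et al., 2014), and dOnFL reports a sample version of it. For a sequence of certified algorithms and times $b\ge T$, write
$$\operatorname{err}(t)=\sup_{P\in\mathcal P}\max_rP\big(\sqrt N|\hat\beta_r-\beta_r|>t\,\omega_r\big).$$

**Definition 2.** The sequence *attains the variance factor $v$* if $\limsup\operatorname{err}(t\sqrt v)\le2\Phi(-t)$ for every fixed $t>0$. It *attains the half-length $\ell$ at level $1-\alpha$* if $\limsup\operatorname{err}(\ell)\le\alpha$. A value is *attainable* if some such sequence attains it, with no restriction on $b$.

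Attaining $v$ means that the usual intervals, shortened by the factor $\sqrt v$, remain valid at every level. Any estimator that is uniformly asymptotically $\mathcal N(\beta_r,v\omega_r^2/N)$ attains $v$.

**Theorem 1.** *Suppose Assumption 1 holds, $\delta\le1/2$, and $0<v\le\bar v$ for a fixed $\bar v<1$.*

*(a) If $v$ is attainable, then there are integers $k\le s$ such that*
$$\frac ks\to1\qquad\text{and}\qquad\frac\varepsilon k-\frac12\log\frac1v\to\infty.\tag{3.2}$$

*(b) Conversely, if (3.2) and Assumption 2 hold, then Algorithm 2 attains $v$ with $\delta=0$ at all times $b\ge b_0$. Here $b_0$ is polynomial in $p$, $N$ and $1/v$.*

Under both assumptions, a fixed $v<1$ is therefore attainable if and only if $\varepsilon/s\to\infty$. In that regime, $v=e^{-c\varepsilon/s}$ is attainable for each fixed $c\in(0,2)$ and for no fixed $c>2$. The error in part (b) is $o_p(\sqrt{v/N})$, so a normal limit can be obtained by adding independent Gaussian noise.

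The next result concerns a single confidence level and places no other condition on the error distribution.

**Theorem 2.** *Suppose Assumption 1 holds, $s\to\infty$ and $\delta\to0$. Fix $\alpha\in(0,1)$ and consider level $1-\alpha$.*

*(a) If $\varepsilon=o(s)$, every attainable half-length satisfies $\liminf\ell\ge\Phi^{-1}(1-\alpha/2)$.*

*(b) Let $\varepsilon/s\to\infty$ and $\ell=e^{-c\varepsilon/s}$ for a fixed $c>0$. Then $\ell$ is not attainable if $c>1/(1-\alpha)$. Under Assumption 2, it is attainable if $c<1/(1-\alpha)$.*

The dimension is absent from these limits. It reappears in the time needed to reach them.

**Theorem 3.** *Suppose Assumption 1 holds and $\delta=0$. If $v\le\bar v$ is attained at times $b$, for a fixed $\bar v<1$, then for all large $N$,*
$$\varepsilon\,(1+vb/T)^2\ge c\,p,$$
*where $c>0$ depends only on $\bar v$.*

**Remark 2.** It matters that inference is coordinatewise. Under Assumption 1 and $\delta\le1/2$, suppose $\sqrt N\|\hat\beta-\beta\|_\infty$ is bounded by a fixed constant with probability at least $7/8$, uniformly over $\mathcal P$. Then $\varepsilon\ge s\log(p/s)-O(s)$; see Section S3.

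**Remark 3.** The table in Algorithm 2 is exponentially large. When $\Sigma$ is known, Section S6 gives a variant with $k=s$ whose storage and number of arithmetic operations are polynomial. It attains $v$ whenever $\varepsilon/s-\frac12\log(1/v)\to\infty$.

## 4. Conclusion

In the model classes considered here, certified removal cannot improve the debiased-lasso variance while the budget per nonzero coefficient stays bounded. Once that budget diverges, an online algorithm with a root-$N$ pilot can raise the effective sample size from $N$ to $N\exp\{(2+o(1))\varepsilon/s\}$, and no further.

Two questions remain. Our upper and lower bounds on the waiting time are both polynomial in $p$, but their exponents differ. We have also not given a polynomial-time construction for unknown $\Sigma$.

## References

Becker, R., S. Chakraborty, D. Chanda, A. Pavan, and N. V. Vinodchandran (2026). Computing over data streams using catalytic space. *arXiv:2607.08559*.

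Ben-Or, M. and R. Cleve (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing 21*, 54–58.

Buhrman, H., R. Cleve, M. Koucký, B. Loff, and F. Speelman (2014). Computing with a full memory: catalytic space. In *STOC*.

Chazelle, B., J. Kilian, R. Rubinfeld, and A. Tal (2004). The Bloomier filter: an efficient data structure for static support lookup tables. In *SODA*.

Cheu, A. and J. Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. In *STOC*.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1.

Dwork, C., M. Naor, T. Pitassi, G. Rothblum, and S. Yekhanin (2010). Pan-private streaming algorithms. In *Innovations in Computer Science*.

Guo, C., T. Goldstein, A. Hannun, and L. van der Maaten (2020). Certified data removal from machine learning models. In *ICML*.

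Guo, X., X. Zhang, and H. Zhang. Online-forgetting process for debiased-lasso using summary statistics. Manuscript.

Hu, Y., L. Duan, and Q. Zhang (2026). The forgetting-retention dilemma: certified unlearning theory in continual learning. *arXiv:2606.29832*.

Immorlica, N., B. Lucier, M. Mobius, and J. Siderius (2024). Online algorithms with limited data retention. *arXiv:2404.10997*.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022). Reproducibility in learning. In *STOC*.

Kaplan, T., N. Kaplan, and H. Kaplan (2026). Streaming with catalytic memory. *arXiv:2607.09475*.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. In *AISTATS*.

Regehr, M., G. Kamath, and A. Lowy (2026). Near-optimal machine unlearning utility for smooth strongly convex losses. *arXiv:2606.01527*.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

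Wyner, A. D. and J. Ziv (1976). The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory 22*, 1–10.

## Supplementary Materials

### S1. Proof of Lemma 1

(a) Fix the inputs. Each update changes one of $A$, $G$, $R$. For fixed values of the other two, the change is a translation of $\mathbb T$ or a permutation of a finite set. By Fubini's theorem, each update is a bijection that preserves the uniform law on the product. The new density is the old density composed with the inverse bijection, so its bounds are unchanged.

(b) Let $A^0$ and $G^0$ be the initial values, and let $\bar Y$ and $\bar Y'$ be the means of the two halves of the input. Put
$$\hat\mu=\bar Y+(A^0-\lfloor A^0\rfloor),$$
with the bracket taken in $[0,\rho)^d$. Consider the event
$$\|\bar Y-\mu\|_\infty\le\rho,\qquad\lfloor A^0+\bar Y-\bar Y'\rfloor=\lfloor A^0\rfloor.$$
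By Markov's inequality, the first condition fails with probability at most $d\sqrt{V/m}/\rho$. Given the inputs, coordinate $i$ changes cell with probability at most $|\bar Y_i-\bar Y_i'|/\rho$, because $A^0$ is uniform. So the second condition fails with probability at most $d\sqrt{2V/m}/\rho$.

On this event $\|\hat\mu-\mu\|_\infty\le2\rho$, and hence $\hat\mu\in(-w/2,w/2)^d$. Write $x=\lfloor A^0\rfloor$. Line 2 applies $(G_x^0)^{-1}$ to the register. Line 4 replaces $G^0_x$ by $\pi(\hat\mu)\circ G_x^0$, and line 6 applies this entry. The composition is $\pi(\hat\mu)$. ∎

### S2. Proofs of Proposition 1 and Theorem 1(b)

*The certificate.* Since $|\Omega|/|C_0|=J(JK)^k$, the initial density of $R$ lies in $[1/J,\,J(JK)^k]$. By Lemma 1(a), the density of $(A,G,R)$ stays in this interval for every stream, every time and every $\mathcal K$. Let $Q_b$ compute the pilot's statistics from $W_b$ and draw $(\mathcal K,A,G,R)$ uniformly. Both inequalities in Definition 1 follow. Under $Q_b$, we have $R_0\ne0$ with probability $1-1/J$.

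*Accuracy.* The vectors $Y_j$ have mean $(\Sigma,\Sigma\beta)$. By (2.1), their coordinates have second moments at most $M$. The event of Lemma 1(b) therefore has probability at least $1-1/J$.

On that event, write $\hat\mu=(\check\Sigma,\check U)$ and $\check\beta=\check\beta(\hat\mu)$. The operator norm of $\check\Sigma-\Sigma$ is at most $2p\rho\le1/(2M)$, so that of $\check\Sigma^{-1}$ is at most $2M$. Hence
$$\|\check\beta-\beta\|_2\le2M\big(\|\check U-\Sigma\beta\|_2+\|(\Sigma-\check\Sigma)\beta\|_2\big)\le8Mp\rho=\eta.$$

Exclude also the second case in line 1 of Algorithm 2, which has probability $1/J$. Conditionally on the data, $A^0$ and $\mathcal K$, the final register is then uniform on $C(\hat\mu)$. The ranks do not depend on $\mathcal K$. There are two cases.

*Case 1: the rank of $r$ exceeds $s$.* If $\beta_r\ne0$, then one of the top $s$ coordinates has true coefficient zero, so $|\check\beta_r|\le\eta$. In either event $|\beta_r|\le2\eta$. The cell $R_r$ is uniform, so $\hat\beta_r=0$ except with probability $1/J$.

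*Case 2: the rank of $r$ is at most $s$.* The rank belongs to $\mathcal K$ except with probability $1-k/s$. When it does, $\eta(R_r+K\mathbb Z)$ contains a point within $3\eta/2$ of $\beta_r$. If $|\tilde\beta_r-\beta_r|\le K\eta/4$, this point is within $K\eta/4+3\eta/2<K\eta/2$ of $\tilde\beta_r$. It is therefore the output.

Adding the exceptional probabilities gives (3.1). ∎

*Proof of Theorem 1(b).* Let $g=\varepsilon/k-\frac12\log(1/v)\to\infty$, and choose
$$J=\lfloor\min\{e^{g/5},N\}\rfloor,\qquad\eta=\frac{\sqrt v}{J\sqrt N},\qquad K=\Big\lceil\frac{J^2}{\sqrt v}\Big\rceil.$$
These values are admissible for large $N$. Since $K\le2J^2/\sqrt v$,
$$k\log(JK)+\log J\le k\Big(\frac12\log\frac1v+5\log J\Big)\le\varepsilon.$$
Also $K\eta\ge J/\sqrt N$ and $J\to\infty$. By Assumption 2 and (3.1), uniformly over $\mathcal P$ and $r$,
$$P\big(\sqrt N|\hat\beta_r-\beta_r|>2\sqrt v/J\big)\le1-k/s+o(1).\tag{S.1}$$
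Since $k/s\to1$ and $\omega_r\ge1/M$, the factor $v$ is attained. Finally, $m=O(p^6N^5/v)$. ∎

### S3. Proofs of Theorem 1(a) and Remark 2

All lower bounds use the Gaussian models of Assumption 1, for which $\omega_r=1$. Write $h=\sqrt N\beta$, $\hat h=\sqrt N\hat\beta$ and $W=W_b$.

Given a prior, let $\mathbb P$ be the joint law of $(h,W,\hat h)$. Let $\mathbb Q$ be their law when the state is instead drawn from $Q_b(\cdot\mid W)$. Applying (2.2) conditionally on $h$ and the stream, and then integrating, gives
$$\mathbb P(E)\le e^\varepsilon\,\mathbb Q(E)+\delta\tag{S.2}$$
for every event $E$ determined by $(h,W,\hat h)$.

*Step 1: the prior.* Fix $\gamma\in(0,1-\bar v)$ and put $k=\lceil(1-\gamma)s\rceil$. Fix $t$ with $2\Phi(-t)<\gamma/8$, and then fix $H>t+1$. Choose distinct positions $r_1,\dots,r_s$ uniformly at random. Let the $h_{r_i}$ be independent and uniform on $[H,H+1]$, and set the other coordinates to zero. Since $s=o(N)$, we have $\|\beta\|_2\le1$ for large $N$.

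*Step 2: an event that is likely under $\mathbb P$.* Define
$$F=\#\{i:|\hat h_{r_i}-h_{r_i}|\le t\sqrt v\},\qquad\mathcal L=\{r:\hat h_r\ge H-t\}.$$
Every position counted by $F$ lies in $\mathcal L$. By Definition 2, $\mathbb E(s-F)\le\gamma s/8$ for large $N$. Hence $\mathbb P(F<k)\le1/8$.

Put $u=(H-t-1)/\sqrt{\bar v}$ and $q=e^{-u^2/2}$, so that $2\Phi(-u)<q$. A null coordinate in $\mathcal L$ has $|\hat h_r|>u\sqrt v$. Since $s=o(p)$, for large $N$,
$$\mathbb E|\mathcal L|\le s+p\{2\Phi(-u)+o(1)\}\le qp.$$
Hence $\mathbb P(|\mathcal L|>8qp)\le1/8$.

Let $\lambda$ be the log likelihood ratio of $W$ under $\beta$ against $\beta=0$. If $X$ and $e$ are the design and errors of the window, then under $\beta$,
$$\lambda=\tfrac12\|X\beta\|_2^2+e^\top X\beta.$$
Given $h$, its mean is $\|h\|_2^2/2$ and its variance is $\|h\|_2^2(1+\|\beta\|_2^2/2)\le2\|h\|_2^2$. Set $c_H=(H+1)^2/2+4(H+1)$. Chebyshev's inequality gives $\mathbb P(\lambda>sc_H)\le1/8$.

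Consequently the event
$$E=\{F\ge k,\ |\mathcal L|\le8qp,\ \lambda\le sc_H\}$$
has $\mathbb P(E)\ge5/8$.

*Step 3: the event is unlikely under $\mathbb Q$.* Let $\mathbb Q_0$ be defined like $\mathbb Q$, but with $W$ drawn from the model $\beta=0$, independently of $h$. Since $d\mathbb Q/d\mathbb Q_0=e^\lambda$,
$$\mathbb Q(E)\le e^{sc_H}\,\mathbb Q_0(F\ge k,\ |\mathcal L|\le8qp).$$
Under $\mathbb Q_0$, the vectors $h$ and $\hat h$ are independent. Condition on $\hat h$ and fix $k$ of the labels $i$. Their positions all lie in $\mathcal L$ with probability at most $(|\mathcal L|/p)^k$. Given the positions, their values all lie within $t\sqrt v$ of the estimates with probability at most $(2t\sqrt v)^k$. A union bound over the sets of labels gives
$$\mathbb Q(E)\le e^{sc_H}\,2^s\,(16qt\sqrt v)^k.$$

*Step 4: conclusion.* By (S.2) and $\delta\le1/2$, we have $e^\varepsilon\mathbb Q(E)\ge1/8$. Taking logarithms and using $s/k\le1/(1-\gamma)$, we obtain, for large $N$,
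$$\frac\varepsilon k-\frac12\log\frac1v\ \ge\ \frac{(H-t-1)^2}{2\bar v}-\frac{c_H+\log16}{1-\gamma}-\log(16t).$$
The left side does not depend on $H$. The right side tends to infinity with $H$, because $\bar v<1-\gamma$. So the left side tends to infinity for each fixed $\gamma$. Letting $\gamma$ decrease to zero slowly enough gives (3.2). ∎

*Proof of Remark 2.* Suppose $\mathbb P(\|\hat h-h\|_\infty\le t)\ge7/8$ for a fixed $t$. Use the same prior with $H=2t+1$. On this event $\mathcal L$ is exactly the support, so $|\mathcal L|=s$. Intersect the event with $\{\lambda\le sc_H\}$ and repeat Step 3 with $k=s$ and $v=1$. This gives
$$\tfrac14\le e^{\varepsilon+sc_H}(2ts/p)^s,$$
which is the claim. ∎

### S4. Proof of Theorem 2

Choose $\tau\to\infty$ with $s\tau^2=o(N)$. Let $(h_1,\dots,h_s)\sim\mathcal N(0,\tau^2I_s)$, and set the other coordinates to zero. Then $\|\beta\|_2\le1$ with probability tending to one.

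Let $F=\#\{r\le s:|\hat h_r-h_r|\le\ell\}$. If $\ell$ is attained, then $\mathbb EF/s\ge1-\alpha-o(1)$. Thus, for each fixed $u\in(0,1-\alpha)$,
$$\mathbb P(F\ge us)\ge1-\alpha-u-o(1).$$

Let $X_{[s]}$ consist of the first $s$ columns of the window's design. The posterior of $(h_1,\dots,h_s)$ given $W$ is Gaussian, with precision matrix
$$\Pi=X_{[s]}^\top X_{[s]}/N+\tau^{-2}I_s.$$
With probability at least $1-2e^{-t^2/2}$, all singular values of $X_{[s]}$ lie within $\sqrt s+t$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). So there is $\kappa\to0$ such that the event $E_0$, on which all eigenvalues of $\Pi$ lie in $[1-\kappa,1+\kappa]$, has probability tending to one.

On $E_0$, the posterior density is at most $\{(1+\kappa)/(1-\kappa)\}^{s/2}=e^{o(s)}$ times the Gaussian density with the same mean and covariance $I_s/(1-\kappa)$. Under the latter law the coordinates are independent. Each falls in any given interval of half-length $\ell$ with probability at most $q=2\Phi(\ell)-1$.

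Under $\mathbb Q$, the vectors $h$ and $\hat h$ are conditionally independent given $W$. Applying (S.2) to $\{F\ge us\}\cap E_0$, and using $\delta\to0$, yields
$$1-\alpha-u-o(1)\le e^{\varepsilon+o(s)}\,P\{\operatorname{Bin}(s,q)\ge us\}.\tag{S.3}$$

(a) If the claim fails, then $q\le q_0<1-\alpha$ along a subsequence, for some fixed $q_0$. Choose $u\in(q_0,1-\alpha)$. By Hoeffding's inequality, the right side of (S.3) is at most $\exp\{o(s)-2(u-q_0)^2s\}$. This tends to zero, a contradiction.

(b) If $c>1/(1-\alpha)$, choose $u<1-\alpha$ with $uc>1$. Since $q\le\ell\le1$, the binomial probability is at most $2^s\ell^{us}$. The right side of (S.3) is then at most $\exp\{(1-uc)\varepsilon+O(s)\}\to0$, again a contradiction.

If $c<1/(1-\alpha)$, take $k=\lceil(1-\alpha)s\rceil$ and $v=\ell^2$. Then
$$\frac\varepsilon k-\frac12\log\frac1v=\frac\varepsilon s\Big(\frac sk-c\Big)\to\infty.$$
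The derivation of (S.1) did not use $k/s\to1$. It gives $\operatorname{err}(\ell)\le\alpha+o(1)$. ∎

### S5. Proof of Theorem 3

Since $\bar v<1$, we can fix $H>1$ such that
$$c_0:=2\Phi(-H\sqrt{\bar v})-4\Phi(1-H)>0.$$
Put $\theta=H\sqrt{v/N}$. Let $P_r^\pm$ be the Gaussian model whose only nonzero coefficient is $\beta_r=\pm\theta$. Test between the two signs by checking whether $\hat\beta_r>0$. By Definition 2, the two error probabilities sum to at most $4\Phi(1-H)+o(1)$, uniformly in $r$.

*Step 1: replacing the expired data.* Under the law $P_*$, let $x\sim\mathcal N(0,I_p)$ and $y\sim\mathcal N(0,1+\theta^2)$ be independent. Suppose the first $b-T$ batches are drawn from $P_*$ and the last $T$ from $P_r^\pm$. Then only the window carries information on the sign.

Let $X_r$ be column $r$ of the window's design. By the Neyman–Pearson lemma and Jensen's inequality, the two error probabilities now sum to at least
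$$2\,\mathbb E\,\Phi(-\theta\|X_r\|_2)\ge2\Phi(-\theta\sqrt N)\ge2\Phi(-H\sqrt{\bar v}).$$
The replacement therefore raises the sum by at least $c_0-o(1)$, for every $r$.

Split the first $b-T$ batches into consecutive segments of $\lfloor T/v\rfloor$ batches, the last possibly shorter. There are $\nu\le1+2vb/T$ segments. We replace them one at a time, oldest first.

*Step 2: information about one segment.* Fix segment $j$, with design columns $\xi_1,\dots,\xi_p$ and response vector $\mathbf y$. Let $W'$ be the $T$ batches that follow it, and let $Z$ be the state at the end of $W'$. Let $\mathbb M$ be the law under which all batches up to that time come from $P_*$. Under $\mathbb M$, define
$$\iota_{j,r}=I(\xi_r;\mathbf y,W',Z).$$
The columns are independent of one another and of $(\mathbf y,W')$. Writing $\xi=(\xi_1,\dots,\xi_p)$ and $Q$ for the reference kernel at that time, we get
$$\sum_r\iota_{j,r}\le I(\xi;Z\mid\mathbf y,W')\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(Z\mid\xi,\mathbf y,W')\,\big\|\,Q(\cdot\mid W')\big)\le\varepsilon.\tag{S.4}$$
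The last step holds because, by (2.2), the conditional law is a mixture of laws bounded by $e^\varepsilon Q(\cdot\mid W')$.

*Step 3: the effect of one replacement.* Fix $r$ and a sign. Let $L$ and $L'$ be the likelihood ratios of $P_r^\pm$ against $P_*$ on segment $j$ and on $W'$, respectively.

For one observation, the two laws differ only in the correlation $\varrho$ of $(x_r,y)$, where $\varrho^2=\theta^2/(1+\theta^2)$. The second moment of their likelihood ratio under $P_*$ is $1/(1-\varrho^2)=1+\theta^2$. The segment and $W'$ each contain at most $N/v$ observations. Thus $L$ depends only on $(\xi_r,\mathbf y)$, and
$$\mathbb E_{\mathbb M}(L\mid\mathbf y)=1,\qquad\mathbb E_{\mathbb M}L^2\le e^{H^2},\qquad\mathbb E_{\mathbb M}(L')^2\le e^{H^2}.$$

Let $\varphi(Z)$ be the probability that $\hat\beta_r>0$ at time $b$ when the algorithm continues from $Z$ on data from $P_r^\pm$. Put $f=LL'\varphi(Z)$. The probability that $\hat\beta_r>0$ is $\mathbb E_{\mathbb M}f$ just before segment $j$ is replaced. Just after, it is $\mathbb E_{\mathbb M}\{L'\varphi(Z)\}$.

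Restrict $\mathbb M$ to $(\xi_r,\mathbf y,W',Z)$. Let $\mathbb M'$ be the product of its marginals on $\xi_r$ and on $(\mathbf y,W',Z)$. Then $\mathrm{KL}(\mathbb M\|\mathbb M')=\iota_{j,r}$. Integrating out $\xi_r$ shows that $\mathbb E_{\mathbb M'}f=\mathbb E_{\mathbb M}\{L'\varphi(Z)\}$. Under both laws, $L$ and $L'$ are independent with the same marginals, so $\mathbb Ef^2\le e^{2H^2}$.

By the Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\mathbb M}-\sqrt{d\mathbb M'})^2\le\mathrm{KL}(\mathbb M\|\mathbb M')$,
$$|\mathbb E_{\mathbb M}f-\mathbb E_{\mathbb M'}f|\le\sqrt{\iota_{j,r}}\Big(\sqrt{\mathbb E_{\mathbb M}f^2}+\sqrt{\mathbb E_{\mathbb M'}f^2}\Big)\le2e^{H^2}\sqrt{\iota_{j,r}}.$$

*Step 4: conclusion.* Sum over the segments and the two signs, and average over $r$. By Step 1 and (S.4),
$$c_0-o(1)\le4e^{H^2}\sum_{j=1}^\nu\frac1p\sum_{r=1}^p\sqrt{\iota_{j,r}}\le4e^{H^2}\Big(1+\frac{2vb}T\Big)\sqrt{\frac\varepsilon p}.$$
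This proves the theorem. ∎

### S6. Proof of Remark 3

Suppose $\Sigma$ is known, and take $k=s$. Append $s$ cells $f_1,\dots,f_s$ to the register, and treat all cells other than $z_0$ as integers modulo $JK$. Replace $C_0$ by $\{z_0=f_1=\dots=f_s=0\}$, which has the same relative size as before. Let $\mathcal G$ be the group generated by the translations and coordinate permutations of the last $p+s$ cells.

For $r=1,\dots,p$ in turn, run Algorithm 1 on fresh batches with $d=1$, $B=1$, $\rho=\eta/2$ and
$$Y_j=\{\Theta(X^{(j)})^\top y^{(j)}\}_r/n.$$
These inputs have mean $\beta_r$ and variance $O(1)$. Let $\pi(u)$ be the identity if $|u|\le\eta$. Otherwise let it act by
$$(z_r,f_1,\dots,f_s)\longmapsto(f_1+\operatorname{code}(u),\,f_2,\dots,f_s,\,z_r).$$
Discard $A$ and $G$ after each run. Marginalizing preserves the density bounds, so the certificate is unchanged. After the last run, use the output rule of Algorithm 2.

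Choose $m=O(p^2J^2/\eta^2)$ so that each run fails with probability at most $1/(pJ)$. Suppose all runs succeed and the register was drawn from $C_0$. Only runs with $\beta_r\neq0$ can change the register. There are at most $s$ of them, so each finds $f_1=0$ and writes the code of a value within $\eta$ of $\beta_r$. Every other cell $z_r$ remains uniform and has $|\beta_r|\le2\eta$.

Hence (3.1) holds with $k=s$ for $b\ge\max\{T,2mp\}$, and the parameter choice of Section S2 applies with the window average of $\Theta xy$ as pilot. Each table has $O(1/\eta)$ entries, each consisting of a permutation and a shift of $p+s$ cells. The storage and the number of arithmetic operations are therefore polynomial in $p$, $N$ and $1/v$. ∎
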